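\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\pmin}{\pi_{\min}}

\title{Learning the Feasible Reward Set with Sub-optimal Experts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Inverse Reinforcement Learning (IRL) with sub-optimal experts, a reward is \emph{feasible} if it makes one expert optimal and keeps each of the others within a known distance from optimality. \citet{poiani2024} bounded the number of samples with which uniform sampling recovers the set of feasible rewards. We give a short, self-contained proof of their theorem. One explicit formula turns a feasible reward of a problem into a feasible reward of any nearby problem, and the Hoeffding and Chernoff inequalities show that the empirical problem is near the true one. The resulting bound is also stronger: it is smaller by a factor of up to $(1-\gamma)^{-2}$, where $\gamma$ is the discount factor. Whether this factor was needed had been left open.
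\end{abstract}

\section{INTRODUCTION}

The goal of \emph{Inverse Reinforcement Learning} \citep[IRL,][]{ng2000} is to explain observed behavior by a reward function. Since many rewards explain the same behavior, one may try to estimate all of them at once, that is, the \emph{feasible reward set} \citep{metelli2021,metelli2023}. \citet{poiani2024} showed that this set becomes smaller when the optimal expert is accompanied by sub-optimal ones of known quality. Their main statistical result (Theorem~6 there) bounds the sample complexity of learning it by uniform sampling.

The difficulty in that result is that the sub-optimal experts impose linear constraints whose coefficients must themselves be estimated. The original proof projects onto the empirical constraint polytope, constructs a third polytope inside it, ensures that the latter is non-empty, and finds a suitable point in it. The outcome matches the lower bound of the same paper only when the experts are nearly optimal. This raises two questions:
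\begin{itemize}
\item[(Q1)] Can the true and the empirical feasible sets be compared directly?
\item[(Q2)] Is the loss for less skilled experts real, or is it caused by the analysis?
\end{itemize}

\paragraph{Contributions and Outline}
We fix the setting (Section~\ref{sec:prel}) and recall the explicit form of the feasible set (Section~\ref{sec:set}). We then state the sample complexity theorem in a strengthened form, with explicit constants (Section~\ref{sec:learn}). Its proof answers (Q1): it is enough to add a small correction to the reward and divide by a constant. Its statement answers (Q2): the loss is caused by the analysis. Section~\ref{sec:related} attributes the ingredients, and Section~\ref{sec:concl} concludes. The appendix contains complete proofs, which use no external results other than the Hoeffding and Chernoff inequalities. The lower bound of \citet{poiani2024} is a separate theorem, which we quote only for comparison.

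\section{PRELIMINARIES}\label{sec:prel}

\paragraph{Notation}
Inequalities, minima and positive parts $x_+=\max\{x,0\}$ of functions are taken pointwise, and a scalar also stands for the corresponding constant function. The Hausdorff distance $H_\infty(\mathcal X,\mathcal X')$ is the infimum of the $\epsilon$ such that every point of either set is within $\epsilon$ of the other set in $\|\cdot\|_\infty$.

\paragraph{Markov Decision Processes and Operators}
There are finite sets $\cS$ and $\cA$ of $S$ states and $A$ actions, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. For a policy $\pi$, $f\in\mathbb R^{\cS}$ and $g\in\mathbb R^{\cS\times\cA}$, write
\[
Pf(s,a)=\sum_{s'}p(s'|s,a)f(s'),\qquad \pi g(s)=\sum_a\pi(a|s)g(s,a),\qquad Ef(s,a)=f(s).
\]
Thus $\pi E=I$. The operator $d^\pi=(I-\gamma\pi P)^{-1}=\sum_{t\ge0}(\gamma\pi P)^t$ preserves inequalities, maps $1$ to $(1-\gamma)^{-1}$, and satisfies $d^\pi f\ge f$ for $f\ge0$.

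\paragraph{Value Functions and Optimality}
Under a reward $r$, the value of $\pi$ is $V^\pi=d^\pi\pi r$ and its advantage is $r+\gamma PV^\pi-EV^\pi$. The policy is optimal when its advantage is nowhere positive.

\paragraph{IRL with Sub-optimal Experts}
A problem $\fB$ consists of $(\cS,\cA,p,\gamma)$, policies $\pi_1,\dots,\pi_{n+1}$ with $n\ge1$, and known levels $\xi_2,\dots,\xi_{n+1}>0$. The index $i$ always ranges over $\{2,\dots,n+1\}$. The feasible set is
\[
\cR_\fB=\big\{r\in[0,1]^{\cS\times\cA}:\ \pi_1\text{ is optimal and }\|V^{\pi_1}-V^{\pi_i}\|_\infty\le\xi_i\text{ for all }i\big\}.
\]
Let $\pmin$ be the smallest non-zero value of $\pi_i(a|s)$ over all $i,s,a$,\footnote{This is how \citet{poiani2024} describe and use $\pmin$. The inner maximum in their displayed definition is a misprint; see Example~\ref{ex:third}.} and set
\[
q_0=\frac{\max_i\xi_i}{\pmin},\qquad q=\min\{1,q_0\}.
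\]

\section{SUB-OPTIMAL EXPERTS AND THE FEASIBLE REWARD SET}\label{sec:set}

Feasibility is easiest to check in terms of the value $V$ of the optimal expert and the gaps $\zeta$ of the actions. The next statement is Theorem~3 of \citet{poiani2024}; a direct proof is in Appendix~\ref{app:set}.

\begin{theorem}\label{thm:explicit}
A reward $r\in[0,1]^{\cS\times\cA}$ is in $\cR_\fB$ if and only if $r=(E-\gamma P)V-\zeta$ for some $V\in\mathbb R^{\cS}$ and $\zeta\in\mathbb R^{\cS\times\cA}$ with
\begin{equation}\label{eq:explicit}
\zeta\ge0,\qquad \pi_1\zeta=0,\qquad d^{\pi_i}\pi_i\zeta\le\xi_i\quad\text{for all }i.
\end{equation}
In that case $0\le V\le(1-\gamma)^{-1}$.
\end{theorem}

One feature of this description drives our argument. Dividing $r$ by a constant $K\ge1$ also divides $\zeta$ by $K$. A single division therefore repairs both a reward that slightly exceeds $1$ and constraints that are violated by a small relative amount.

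\section{LEARNING THE FEASIBLE SET}\label{sec:learn}

As in the original theorem, $\pi_1$ is deterministic in this section. Appendix~\ref{app:stoch} treats a stochastic $\pi_1$.

\subsection{PAC Framework}

A query to the generative model at $(s,a)$ returns a next state drawn from $p(\cdot|s,a)$ and one action drawn from each expert at $s$, independently of earlier queries. Replacing $p$ and the policies by their empirical frequencies gives the empirical problem $\widehat\fB$. For $\epsilon,\delta\in(0,1)$, an algorithm is \emph{$(\epsilon,\delta)$-correct} if $H_\infty(\cR_\fB,\cR_{\widehat\fB})\le\epsilon$ with probability at least $1-\delta$.

\subsection{Uniform Sampling Algorithm}

The algorithm US-IRL-SE of \citet{poiani2024} queries each state-action pair $m$ times, for a total budget of $mSA$. It satisfies the following guarantee (proof in Appendix~\ref{app:learn}).

\begin{theorem}\label{thm:main}
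Let $\epsilon,\delta\in(0,1)$ and $L=\log(4nSA/\delta)$. Then US-IRL-SE is $(\epsilon,\delta)$-correct as soon as
\begin{equation}\label{eq:budget}
mSA\ \ge\ \max\left\{\frac{192\,q^2SL}{\pmin\,\epsilon^2},\ \ \frac{32\,SA(S+L)}{\epsilon^2(1-\gamma)^2},\ \ \frac{12\,SL}{\pmin}\right\}.
\end{equation}
\end{theorem}

Let us compare this with the original. With $q_1=\min\{q_0,(1-\gamma)^{-1}\}$ and $q_2=\max\{1,q_1\}$, the budget in Theorem~6 of \citet{poiani2024} is, up to constants and logarithms,
\begin{equation}\label{eq:old}
\max\left\{\frac{q_1^2S\log(1/\delta)}{\pmin\,\epsilon^2},\ \ \frac{q_2^2SA(S+\log(1/\delta))}{\epsilon^2(1-\gamma)^2}\right\}.
\end{equation}
Their proof also requires a budget of order $SL/\pmin$, and drops this third term in its last line by assuming $\epsilon<q_1$. Under that assumption $\epsilon<q$, so our third term is likewise dominated by the first. Since $q\le q_1$ and $1\le q_2$, Theorem~\ref{thm:main} contains their result.

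In fact $q=q_1/q_2$, so both terms of \eqref{eq:old} improve by the factor $q_2^2$, which can be as large as $(1-\gamma)^{-2}$. Their lower bound (Theorem~5 there) has, up to logarithms, the form of our second term and, for $q_0<1$, of our first. They asked whether the discrepancy for $q_0>1$ lies in the lower bound or in the analysis. By \eqref{eq:budget}, it lies in the analysis: the budget stops growing at $q_0=1$.

Outside the range $\epsilon<q_1$, the third term cannot be omitted.

\begin{example}\label{ex:third}
Take one state, two actions and $\gamma=0$. Let $\pi_1$ play $a_1$, let $\pi_2$ play $a_2$ with probability $\alpha\le1/2$, and let $\xi_2=\alpha^2$, so that $q_1=\pmin=\alpha$. Feasibility means $0\le r(a_1)-r(a_2)\le\alpha$. With at most $1/(2\alpha)$ queries, $\pi_2$ is never seen to play $a_2$ with probability at least $1/2$. The reward $(1,0)$ then belongs to $\cR_{\widehat\fB}$, and its distance from $\cR_\fB$ is $(1-\alpha)/2\ge1/4$. Hence $\epsilon=\delta=1/5$ requires more than $1/(2\alpha)$ queries, whereas \eqref{eq:old} stays bounded as $\alpha\to0$.

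Adding an expert $\pi_3=\pi_1$ with $\xi_3=1$ changes neither feasible set and makes $q_1=1>\epsilon$. Thus \eqref{eq:old} would fail even for $\epsilon<q_1$ if $\pmin$ were read as $\min_i\max_{s,a}\pi_i(a|s)$.
\end{example}

\paragraph{Technical Remark}
The proof rests on one formula. To move a feasible reward $r=(E-\gamma P)V-\zeta$ to a nearby problem with transition operator $P'$, we use
\[
r'=\frac{r+\min\{\zeta,\theta\}+\gamma(P-P')V+c}{(1+\theta)(1+2c)}
\]
for two small numbers $\theta$ and $c$. The term $\gamma(P-P')V$ keeps the gaps unchanged under the new transitions, and $c$ keeps the reward non-negative. The term $\min\{\zeta,\theta\}$ trims the gaps, which yields the factor $q^2$ in \eqref{eq:budget}. The division takes care of everything else. No projection or auxiliary polytope is involved. Rescaling the reward, which is at most $1$, is also cheaper than rescaling only the gaps, which can be as large as $(1-\gamma)^{-1}$. This is why $q_2$ disappears.

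\section{RELATED WORKS}\label{sec:related}

\paragraph{Inverse Reinforcement Learning}
For a single expert, Theorem~\ref{thm:explicit} is due to \citet{metelli2021}, as is the idea of keeping $V$ fixed while changing $P$. The identity behind it is potential-based shaping \citep{ng1999}, in the form of the performance difference lemma \citep{kakade2002}. \citet{metelli2023} noticed that the transferred reward can leave the allowed range, and rescaled it in the single-expert, finite-horizon setting. Our formula builds on theirs. What we add is that a rescaling, combined with trimming the gaps, also enforces the constraints of the sub-optimal experts. The comparison of two Bellman equations in our Step~3 is the usual simulation lemma argument \citep{kearns2002}.

\paragraph{Multiple and/or Sub-optimal Experts}
The closest work is \citet{poiani2024}. A conference version appeared as \citet{poiani2024b}; our numbering and comparisons refer to the arXiv version only. Besides the model and the algorithm, we take from that paper the control of the policies both in $\ell_1$ and in relative error, and the bound $\zeta\le q_0$ on demonstrated actions. Our Lemma~\ref{lem:transfer} replaces its two error propagation lemmas. It also verifies that the new reward lies in $[0,1]$, a point those lemmas leave unchecked. Later work addresses different questions. \citet{lazzati2025} show that feasible sets of sub-optimal experts are hard to learn in large state spaces and study reward compatibility instead. \citet{kim2026} study feasible sets when no demonstrator is optimal.

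\section{CONCLUSIONS}\label{sec:concl}

The guarantee for uniform sampling with sub-optimal experts follows from an explicit map between feasible sets and two textbook tail bounds, and the factor $q_2^2$ in the original bound is unnecessary. The map relies on each $\xi_i$ being an upper bound on sub-optimality. Lower bounds on sub-optimality are not preserved when a reward is scaled down, so they would call for a different argument.

\appendix

\section{Proofs and Derivations of Section~\ref{sec:set}}\label{app:set}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Given any $V$, define $\zeta$ by $r=(E-\gamma P)V-\zeta$. Applying $d^\pi\pi$ gives
\[
V^\pi=V-d^\pi\pi\zeta\qquad\text{for every policy }\pi.
\]
Hence $\pi_1\zeta=0$ if and only if $V=V^{\pi_1}$, and this $V$ takes values in $[0,(1-\gamma)^{-1}]$. For this choice $-\zeta$ is the advantage of $\pi_1$, so $\pi_1$ is optimal exactly when $\zeta\ge0$. In that case $V^{\pi_1}-V^{\pi_i}=d^{\pi_i}\pi_i\zeta\ge0$, so the last condition in \eqref{eq:explicit} is equivalent to $\|V^{\pi_1}-V^{\pi_i}\|_\infty\le\xi_i$.
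\end{proof}

\section{Proofs and Derivations of Section~\ref{sec:learn}}\label{app:learn}

We first show that the empirical problem is close to the true one, and then that close problems have close feasible sets.

Let $\hat\mu$ be the empirical distribution of $N$ independent draws from a distribution $\mu$ on $k$ points. For $\eta>0$, $t\in(0,1]$ and any point $x$,
\begin{align}
\mathbb P\big(\|\hat\mu-\mu\|_1>\eta\big)&\le2^ke^{-N\eta^2/2},\label{eq:l1}\\
\mathbb P\big(|\hat\mu(x)-\mu(x)|>t\mu(x)\big)&\le2e^{-N\mu(x)t^2/3}.\label{eq:chernoff}
\end{align}
The first bound \citep{weissman2003} is the inequality $\mathbb P(\hat\mu(B)-\mu(B)>\eta/2)\le e^{-N\eta^2/2}$ of \citet{hoeffding1963}, summed over all subsets $B$. The second is the multiplicative Chernoff bound \citep{hagerup1990}.

\begin{lemma}[Good event]\label{lem:good}
Assume \eqref{eq:budget}, and let $\eta=\epsilon(1-\gamma)/4$ and $\rho=\min\{1,\epsilon/(4q)\}$. With probability at least $1-\delta$, for all $i,s,a$,
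\[
\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le\eta,\quad
\|\hat\pi_i(\cdot|s)-\pi_i(\cdot|s)\|_1\le\eta,\quad
|\hat\pi_i(a|s)-\pi_i(a|s)|\le\tfrac\rho2\,\pi_i(a|s).
\]
\end{lemma}

\begin{proof}
Each $\hat p(\cdot|s,a)$ is based on $m$ draws and each $\hat\pi_i(\cdot|s)$ on $mA$ draws. Condition \eqref{eq:budget} says that $m\eta^2/2\ge S+L$ and $mA\pmin\rho^2/12\ge L$. In particular, $mA\eta^2/2\ge A+L$. By \eqref{eq:l1}, each of the first two inequalities fails with probability at most $e^{-L}$. By \eqref{eq:chernoff}, the third fails with probability at most $2e^{-L}$ if $\pi_i(a|s)>0$, and it holds almost surely otherwise. The total is at most $(SA+nS+2nSA)e^{-L}\le\delta$.
\end{proof}

\begin{lemma}[Error propagation]\label{lem:transfer}
Let $\fB$ and $\fB'$ be problems that differ only in their kernels and sub-optimal policies, and let $q$ be computed in $\fB$. Suppose that $\eta\ge0$, $\rho\in[0,1]$ and, for all $i,s,a$,
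\[
\|p'(\cdot|s,a)-p(\cdot|s,a)\|_1\le\eta,\quad
\|\pi_i'(\cdot|s)-\pi_i(\cdot|s)\|_1\le\eta,\quad
\pi_i'(a|s)\le(1+\rho)\pi_i(a|s).
\]
Then for every $r\in\cR_\fB$ there is $r'\in\cR_{\fB'}$ with $\|r'-r\|_\infty\le\rho q+2\gamma\eta/(1-\gamma)$.
\end{lemma}

\begin{proof}
Write $r=(E-\gamma P)V-\zeta$ as in Theorem~\ref{thm:explicit}. Put $\theta=\rho q$, $c=\gamma\eta/(1-\gamma)$ and $K=(1+\theta)(1+2c)$, and define
\[
r'=\frac{r+u}{K},\qquad u=\min\{\zeta,\theta\}+\gamma(P-P')V+c.
\]

\paragraph{Step 1: Range and distance}
Since $|\gamma(P-P')V|\le c$, we have $0\le u\le\theta+2c\le K-1$. Hence $0\le r'\le1$. Moreover, $r'-r=u/K-(1-1/K)r$ is a difference of two functions with values in $[0,1-1/K]$, so
\[
\|r'-r\|_\infty\le1-\frac1K=\frac{\theta}{1+\theta}+\frac{2c}{K}\le\theta+2c.
\]

\paragraph{Step 2: The optimal expert}
Substituting the expression for $r$ gives
\[
r'=(E-\gamma P')V'-\zeta',\qquad V'=\frac{V+c/(1-\gamma)}{K},\qquad \zeta'=\frac{(\zeta-\theta)_+}{K}.
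\]
Here $0\le\zeta'\le\zeta$, and therefore $\pi_1\zeta'=0$.

\paragraph{Step 3: The sub-optimal experts}
Fix $i$ and drop it from $\pi_i,\pi_i',\xi_i$. Let $W=d^\pi\pi\zeta$, so that $0\le\pi\zeta\le W\le\xi$. First,
\begin{equation}\label{eq:trim}
K\pi'\zeta'\le(1+\rho)\,\pi(\zeta-\theta)_+\le(1+\theta)\,\pi\zeta.
\end{equation}
The last inequality is clear if $q=1$, because then $\theta=\rho$. If $q<1$, then $\pi\zeta\le\xi$ gives $\zeta\le\xi/\pmin\le q$ on the support of $\pi$. There $\theta\ge\rho\zeta$, so $(1+\rho)(\zeta-\theta)_+\le(1-\rho^2)\zeta\le\zeta$.

Second, $\pi'P'W-\pi PW=\pi'(P'-P)W+(\pi'-\pi)PW\le2\eta\xi$, and thus
\[
\pi\zeta=(I-\gamma\pi P)W\le(I-\gamma\pi'P')W+2\gamma\eta\xi.
\]
Applying $d'=(I-\gamma\pi'P')^{-1}$ yields $d'\pi\zeta\le W+2c\xi\le(1+2c)\xi$. With \eqref{eq:trim},
\[
d'\pi'\zeta'\le\frac{(1+\theta)(1+2c)}{K}\,\xi=\xi.
\]
By Theorem~\ref{thm:explicit} for $\fB'$, we conclude that $r'\in\cR_{\fB'}$.
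\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi_1$ is deterministic and every state is queried, $\hat\pi_1=\pi_1$. On the event of Lemma~\ref{lem:good}, $\hat\pi_i$ has the same support as $\pi_i$, and $\hat\pi_i\ge\pi_i/2$. It follows that $|\hat\pi_i-\pi_i|\le\rho\min\{\pi_i,\hat\pi_i\}$, and that the value of $q$ in $\widehat\fB$ is at most $2q$. Lemma~\ref{lem:transfer} therefore applies both to $(\fB,\widehat\fB)$ and to $(\widehat\fB,\fB)$, and gives
\[
H_\infty(\cR_\fB,\cR_{\widehat\fB})\le2\rho q+\frac{2\gamma\eta}{1-\gamma}\le\frac\epsilon2+\frac\epsilon2=\epsilon.\qedhere
\]
\end{proof}

\section{Stochastic Optimal Expert}\label{app:stoch}

For $\zeta\ge0$, the condition $\pi_1\zeta=0$ says that $\zeta$ vanishes on the support of $\pi_1$. By Theorem~\ref{thm:explicit}, the feasible set thus depends on $\pi_1$ only through its support. Let $\beta<1$ be the smallest non-zero value of $\pi_1(a|s)$. The supports of $\hat\pi_1$ and $\pi_1$ differ with probability at most $SA(1-\beta)^{mA}$. When they agree, we may replace $\hat\pi_1$ by $\pi_1$ and argue as above. Hence US-IRL-SE is $(\epsilon,2\delta)$-correct if \eqref{eq:budget} holds and
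\[
mSA\ge\frac{S\log(SA/\delta)}{\log(1/(1-\beta))}.
\]
This recovers the extension in Appendix~D of \citet{poiani2024}.

\end{document}
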